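# Posterior Consistency and Inconsistency for the Cure Fraction in Dirichlet Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

**Summary**

We ask whether the posterior recovers the cure fraction when the log failure time of the uncured is modeled by a Dirichlet process mixture of normals, with a normal base measure and an unknown common bandwidth. Consider one sample from a normal mixture whose mixing distribution has a square integrable left tail. Suppose that the independent censoring time satisfies $P(C\ge 2t)/P(C\ge t)\to r<1$. We prove that the posterior is consistent at every such truth if and only if $r>0$. When $r=0$, as for bounded, exponential, Weibull or log-normal censoring, the posterior at a topologically generic truth becomes certain, along a subsequence of sample sizes, that nobody is cured. This happens although the model is correctly specified and the cure fraction is identified. We then restrict the variance of the mixing distribution to at most $k_n$ times the kernel variance, with $k_n\to\infty$. If $k_n=o(\log n)$, consistency holds under every censoring distribution, at every truth whose mixing distribution has a finite fourth moment. Under bounded, exponential or Weibull censoring, this growth condition is also necessary.

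*Keywords and phrases:* Cure rate; Dirichlet process mixture; Follow-up; Posterior inconsistency; Variance constraint.

*AMS Classification:* 62G20; 62N02; 62C10

## 1 Introduction

The mixture cure model of Berkson and Gage (1952) allows a fraction of patients never to fail. Cure is not observed, and it is hard to distinguish from very late failure (Farewell, 1986). The plateau of the Kaplan–Meier curve estimates the cure fraction consistently when the support of the censoring time covers that of the uncured failure time (Maller and Zhou, 1992). Otherwise one has to extrapolate, for example by extreme value methods (Escobar-Bach and Van Keilegom, 2019).

Ghosh and Krachey (2021) proposed a Bayesian treatment in their cure rate accelerated failure time (CRAFT) model, whose error density is a location mixture of normals. Extending Ghosh and Ghosal (2006), they established posterior consistency under two restrictions. All parameters, including the support of the mixing distribution, lie in compact sets. In addition, the mixing variance is a known multiple $k_0$ of the kernel variance, a condition introduced for identifiability. Other Bayesian work assumes a finite time after which survival implies cure (Linero et al., 2026). The usual Dirichlet mixture (Lo, 1984; Escobar and West, 1995) has none of these restrictions.

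Existing theory does not decide whether they can be dropped. Consistency for the density is well understood (Schwartz, 1965; Ghosal et al., 1999; Wu and Ghosal, 2008), and Bariletto et al. (2026) give rates for the bandwidth and a compactly supported mixing distribution. Without compactness, however, the cure fraction is only a semicontinuous functional of the law of the data, in the sense studied by Donoho (1988). The uniformly consistent tests required by Schwartz's theorem then do not exist.

In this paper we determine when the unrestricted posterior is consistent for the cure fraction. The answer depends on the tail of the censoring distribution, and it is negative for the common censoring models. In particular, sufficient follow-up is not enough: under exponential censoring the Kaplan–Meier plateau is consistent, while the posterior generically is not. We also show that the variance ratio of Ghosh and Krachey repairs the posterior without compactness or any follow-up condition, and we find exactly how fast it may grow.

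The negative result belongs to the tradition of Freedman (1965), from whom we take the use of Baire category, and Diaconis and Freedman (1986). Kim and Lee (2001) and Linero (2026) give further inconsistent priors. The closest results for mixtures concern the number of components (Miller and Harrison, 2014) and the tail index (Li et al., 2019), where in the main examples the prior itself fixes the value of the target. Here the prior for the target has full support, and Doob's theorem gives consistency at prior-almost every parameter. To our knowledge, neither half of the dichotomy below was known.

Section 2 describes the model and states the main results. Section 3 treats a two-arm trial, and Section 4 discusses limitations. Proofs are in the Appendices.

## 2 The Cure Model with an Unrestricted Normal Mixture

Let $T\in(0,\infty]$ be the failure time and $C\in(0,\infty)$ an independent censoring time. We observe $n$ independent copies, denoted by $O_n$, of $X=\log\min(T,C)$ and $\Delta=I(T\le C)$. For $\theta=(p,\sigma,H)$, the model is
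$$F_\theta(x)=P(\log T\le x)=p\int\Phi\Big(\frac{x-u}{\sigma}\Big)\,dH(u).$$
The cure fraction is $1-p$. Write $\nu=pH$, $S_\theta=1-F_\theta$ and $f_\theta=\phi_\sigma*\nu$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density.

Let $G$ be the law of $\log C$, and let $\bar G(x)=P(\log C\ge x)$. The law $P_\theta$ of one observation is $f_\theta\bar G\,dx$ on $\{\Delta=1\}$ and $S_\theta\,dG$ on $\{\Delta=0\}$. Since $f_\theta$ is analytic, $P_\theta$ determines $p$ for every $G$.

The true parameter is $\theta_*=(p_*,\sigma_*,H_*)$, with $0<p_*<1$. Under the prior $\Pi$ the three components are independent and satisfy the following assumptions.

(A1) The density $\pi$ of $p$ is bounded, continuous and positive on $(0,1)$.

(A2) The density of $\sigma$ is continuous and positive on an open interval containing $\sigma_*$, and $E\sigma^{-1}<\infty$.

(A3) $H\sim DP(\alpha)$, where $\alpha=a\,N(m_0,s_0^2)$ and $a>0$.

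These allow a normal prior on $\operatorname{logit}p$, and either an inverse gamma or a compactly supported prior on $\sigma^2$.

### 2.1 Consistency of the Posterior Distribution

**Definition 2.1.** The posterior is *consistent* at $\theta_*$ if, for every $\varepsilon>0$, $\Pi(\sup_x|F_\theta(x)-F_{\theta_*}(x)|>\varepsilon\mid O_n)\to0$ in probability. It *erases the cure fraction* at $\theta_*$ if there is a deterministic sequence $n_j\to\infty$ such that, for every $\varepsilon>0$, $\Pi(1-p<\varepsilon\mid O_{n_j})\to1$ in probability.

Consistency in this sense includes consistency for $1-p$. For a weight function $\omega\ge1$, let
$$\mathcal H(\omega)=\Big\{h\ge0:\ \int\omega h<\infty,\ \ 0<\int h<1\Big\},$$
with the $L^1(\omega)$ metric. With $\sigma_*$ fixed, each $h$ defines a truth through $p_*\,dH_*=h\,du$. The space is an open subset of a complete metric space. A property holds for *generic* $h$ if it holds on a countable intersection of dense open sets, and such a set is dense.

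When the limit exists, define
$$r=\lim_{t\to\infty}\frac{P(C\ge2t)}{P(C\ge t)},\qquad 0/0=0.$$
Pareto and log-logistic censoring have $0<r<1$. Bounded, exponential, gamma, Weibull and log-normal censoring have $r=0$. We call the censoring *light* if $-\log\bar G(x)/x^2\to\infty$. This covers all of the second list except the log-normal. Let $u_-=\max(-u,0)$.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) If $0<r<1$, the posterior is consistent at every $\theta_*$ with $\int u_-^2\,dH_*<\infty$.*

*(ii) If $r=0$, the posterior erases the cure fraction at generic $h\in\mathcal H(1+u_-^2)$.*

*(iii) If the censoring is light, it also does so at generic $h\in\mathcal H(e^{|u|})$.*

Every truth in the theorem lies in the Kullback–Leibler support of the prior (Lemma A.2). The failure is therefore caused neither by misspecification nor by a lack of prior mass. By (iii), it does not need heavy-tailed failure times either.

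Informally, the mechanism is as follows. A tiny group of late failures, slightly less dispersed than the main groups, is seen only through its left flank, because censoring hides the rest. The posterior keeps the bandwidth of the main groups, since a smaller one would need many more components. At that bandwidth the flank is steep enough to imply a very large group, which absorbs the cured subjects.

### 2.2 Restoring Consistency through the Variance Ratio

In our notation, the CRAFT constraint is $\operatorname{Var}(H)=k_0\sigma^2$. A fixed $k_0$ excludes most normal mixtures, so we also consider
$$\Pi_n=\Pi\big(\,\cdot\mid\operatorname{Var}(H)\le k_n\sigma^2\big),\qquad k_n\to\infty .$$

**Theorem 2.** *Assume (A1)–(A3) in (i) and (ii).*

*(i) If $k_n=o(\log n)$, then for every censoring distribution the posterior based on $\Pi_n$ is consistent at every $\theta_*$ with $\int u^4\,dH_*<\infty$.*

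*(ii) If $\limsup k_n/\log n>0$ and the censoring is light, there is an $h\in\mathcal H(e^{|u|})$ at which the posterior of $p$ based on $\Pi_n$ is inconsistent.*

*(iii) Let $k_0<\infty$ be fixed. For every censoring distribution, any prior carried by $\{\operatorname{Var}(H)\le k_0\sigma^2\}$ has a consistent posterior at every $\theta_*$ in its Kullback–Leibler support.*

For the one-sample CRAFT model, part (iii) shows that consistency for the cure fraction needs neither compactness nor long follow-up. By Theorem 1, it can fail once the constraint is removed as well.

## 3 The Treatment Effect in a Two-Arm Trial

Consider $n$ subjects in each arm $z\in\{0,1\}$, with a common censoring law and
$$P(\log T\le x\mid z)=p^{(z)}\int\Phi\Big(\frac{x-\beta z-u}{\sigma}\Big)dH(u),\qquad \operatorname{logit}p^{(z)}=\gamma_0+\gamma_1z .$$
Let $(p^{(0)},\sigma,H)$ have the prior above. Independently, let $\gamma_1$ have a positive continuous density on $\mathbb R$, and let $\beta$ have one on a compact interval with $\beta_*$ in its interior. Suppose that the treatment is beneficial, in the sense that $\beta_*\ge0$ and $p^{(1)}_*=\varrho\,p^{(0)}_*$ with $0<\varrho<1$.

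**Theorem 3.** *Fix $\sigma_*$, $\beta_*$ and $\varrho$, and suppose that $r=0$. For generic $h\in\mathcal H(1+u_-^2)$ in the control arm, there is a sequence $n_j\to\infty$ such that $\Pi(\gamma_0>K,\ \gamma_1<-K\mid O_{n_j})\to1$ in probability for every $K$.*

Thus the posterior for the odds ratio of cure diverges along a subsequence.

## 4 Conclusion

The constraint that Ghosh and Krachey introduced for identifiability also prevents the posterior from turning a small late group into a large one. A bound such as $k_n=\sqrt{\log n}$ keeps this protection and eventually admits every mixture with finite variance.

Our results have limits. Inconsistency is proved along subsequences and at generic truths, and not at any named parametric distribution. Theorem 1 does not cover $r=1$, or censoring that is not light and for which $r$ does not exist. The positive results concern one sample. Finally, we have studied the infinite mixture, and not the finite-knot approximation that Ghosh and Krachey use for computation.

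## A Preliminary Results

From now on, $c$ and $C$ denote positive constants that may change from line to line. We write $F_*=F_{\theta_*}$, $P_*=P_{\theta_*}$, $\nu\psi=\int\psi\,d\nu$ and $|\nu|=\nu(\mathbb R)$. Fix $\tau$ with $\bar G(\tau)>0$, and put $d(F,F')=\sup_{x\le\tau}|F(x)-F'(x)|$. Since $F_\theta(\tau)-F_\theta(\tau-1)\le1/\sigma$, a sufficiently small $d$-neighborhood of a normal mixture lies in a set $\{\sigma\le\sigma_+\}$. We use four standard facts.

*Tests.* Let $R_n(\theta)$ be the likelihood ratio relative to a law $P_0^n$. For any event $D$,
$$E_0\Big[1_D\int_BR_n\,d\Pi\Big]\le\int_BP^n_\theta(D)\,d\Pi.\tag{A.1}$$
Suppose that $\int(\sqrt{dP}-\sqrt{dP_0})^2\ge\eta$ for all $P$ in a convex dominated set. Then some test of $P_0^n$ against the laws $P^n$ has all error probabilities at most $e^{-cn\eta}$, with $c$ universal (Ghosal and van der Vaart, 2017, Appendix D).

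*Estimation.* Let $\hat F_n(x)=n^{-1}\sum_i\Delta_iI(X_i\le x)/\bar G(X_i)$. The function $1/\bar G$ is monotone and bounded on $(-\infty,\tau]$. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality therefore give, for all $\theta$ and $t>0$,
$$P_\theta^n\{d(\hat F_n,F_\theta)>t\}\le2e^{-cnt^2}.\tag{A.2}$$

*Domination.* For $\sigma'>\sigma$,
$$\phi_\sigma(x-u)\le\frac{\sigma'}{\sigma}\exp\Big\{\frac{(u-u')^2}{2(\sigma'^2-\sigma^2)}\Big\}\,\phi_{\sigma'}(x-u').\tag{A.3}$$
If $f_\theta\le\lambda f_{\theta'}$ and $1-p\le\lambda(1-p')$, then $P_\theta\le\lambda P_{\theta'}$.

*Conjugacy.* Let $H\sim DP(\alpha')$, with $a'=|\alpha'|$ and $a'^{(k)}=a'(a'+1)\cdots(a'+k-1)$. Let $g\ge0$ vanish whenever two of $u_1,\dots,u_k$ coincide. The Pólya urn and conjugacy (Ghosal and van der Vaart, 2017, Chapter 4) give
$$E\int g(H,u)\,dH^{\otimes k}=\frac1{a'^{(k)}}\int E\,g\Big(W_0H'+\sum_jW_j\delta_{u_j},\,u\Big)\,d\alpha'^{\otimes k}.\tag{A.4}$$
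Here $H'\sim DP(\alpha')$, and independently $(W_1,\dots,W_k)$ has density $a'^{(k)}W_0^{a'-1}$ on the simplex, where $W_0=1-\sum_{j\ge1} W_j$. For $\nu=pH$, the substitution $w_j=pW_j$ yields
$$E\int g(\nu,u)\,d\nu^{\otimes k}=\iint E\,g\Big(w_0H'+\sum_jw_j\delta_{u_j},\,u\Big)\,\pi(p)\Big(\frac{w_0}p\Big)^{a'-1}dw\,d\alpha'^{\otimes k}.\tag{A.5}$$
The inner integral is over positive $w_0,\dots,w_k$ with $p=\sum_{j\ge0} w_j<1$.

**Lemma A.1.** *Let $L_1,\dots,L_N$ be disjoint bounded intervals, $q$ a probability vector, and $0<t<1$. With prior probability at least $t^{N+a-1}\prod_j\alpha(L_j)/(2a^{(N)})$, we have $H(L_j)\ge(1-t)q_j$ for all $j$, and*
$$\int u^2dH\le\sum_jq_j\sup_{L_j}u^2+t\Big\{\max_j\sup_{L_j}u^2+2(m_0^2+s_0^2)\Big\}.$$

**Proof of Lemma A.1.** Let $B$ be this event. Apply (A.4) to $g=1_B(H)\prod_jI(u_j\in L_j)$, noting that $\int g\,dH^{\otimes N}\le1_B$. The event $B$ occurs if $W_j\ge(1-t)q_j$ for all $j\ge1$ and $\int u^2dH'\le2(m_0^2+s_0^2)$. By a linear change of variables, the first condition has probability $t^{N+a-1}$. By Markov's inequality, the second has probability at least $1/2$. ∎

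**Lemma A.2.** *(a) Suppose that $x^2\bar G(x)$ is bounded for $x>0$ and that $\int u_-^2dH_*<\infty$. Then $\theta_*$ is in the Kullback–Leibler support of $\Pi$, and $\Pi\{d(F_\theta,F_*)>\varepsilon\mid O_n\}\to0$ in probability for every $\varepsilon>0$.*

*(b) If $\int u^4dH_*<\infty$ and $k_n\to\infty$, then $\Pi_n\{d(F_\theta,F_*)>n^{-1/20}\mid O_n\}\to0$ in probability.*

*Neither part requires $\pi$ to be bounded.*

**Proof of Lemma A.2.** Let $\epsilon=n^{-1/6}$. Let $H^{\rm in}$ and $H^{\rm out}$ be $H_*$ conditioned on $[-1/\epsilon,1/\epsilon]$ and on its complement. Let $P^{\rm in}$ and $P^{\rm out}$ be the corresponding observation laws, so that $P_*$ is a mixture of the two.

Divide the interval into $N\le3\epsilon^{-2}$ cells $L_j$ with lengths in $[\epsilon/2,\epsilon]$. Let $B$ be the event of Lemma A.1 with $q_j=H^{\rm in}(L_j)$ and $t=\epsilon^2$, intersected with $\{|p-p_*|\le\epsilon,\ \epsilon\le\sigma-\sigma_*\le2\epsilon\}$. Then $\Pi(B)\ge\exp(-C\epsilon^{-4})$.

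On $B$, (A.3) gives $P^{\rm in}\le(1+C\epsilon)P_\theta$. Moreover $f_\theta(x)\ge ce^{-Cx^2}$ and $S_\theta\ge c$. By convexity of the Kullback–Leibler divergence, on $B$,
$$KL(P_*,P_\theta)\le K_n:=C\epsilon+C\int_{|u|>1/\epsilon}\Big\{1+\int x^2\bar G(x)\phi_{\sigma_*}(x-u)\,dx\Big\}dH_*(u).$$
In case (a) the term in braces is at most $C(1+u_-^2)$, so $K_n\to0$. In case (b) it is at most $C(1+u^2)$, so $K_n\le C\epsilon$. In case (b) we also have $\operatorname{Var}(H)\le C$ on $B$, so $B$ eventually satisfies the variance constraint.

On $B$ we have $E_*\{\log(1/R_n)\}_+\le nK_n+1$. The inequalities of Jensen and Markov give
$$\log\int_BR_n\,d\Pi\ge-Cn^{2/3}-O_P(nK_n+1).$$
This is $-o_P(n)$ in case (a) and $-O_P(n^{5/6})$ in case (b). To bound the numerator of the posterior, apply (A.1) and (A.2) with $D=\{d(\hat F_n,F_*)\le t/2\}$, taking $t=\varepsilon$ and $t=n^{-1/20}$ respectively. ∎

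## B Proof of Theorem 1(i)

We bound the posterior mass of distant atoms directly, and the bound is uniform over the latent partition of the failures. The assumption $0<r<1$ implies that, for $t\ge0$,
$$\bar G(x-t)\le Ce^{Ct}\bar G(x)\quad(x\in\mathbb R),\qquad\bar G(x)\le Ce^{-ct}\bar G(x-t)\quad(x\ge t).\tag{B.1}$$

**Lemma B.1.** *Suppose that $\pi(p)=ap^{a-1}$. For all $\sigma_+$ and $\varepsilon>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}E_*\,\Pi\{\nu(R,\infty)>\varepsilon,\ \sigma\le\sigma_+\mid O_n\}=0 .$$

**Proof of Lemma B.1.** Let $N(x)=\#\{i:\Delta_i=0,\ X_i\ge x\}$. Its mean lies between $(1-p_*)n\bar G(x)$ and $n\bar G(x)$. For the uniform empirical distribution function $\Gamma_n$, the ratio $\{1+n\Gamma_n(t)\}/(1+nt)$ and its reciprocal are $O_P(1)$ uniformly in $t$ (Shorack and Wellner, 1986, Chapter 10). We may therefore work on the event
$$K^{-1}\{1+n\bar G(x)\}\le1+N(x)\le K\{1+n\bar G(x)\}\quad\text{for all }x,\tag{B.2}$$
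whose probability is as close to one as we please. The constants below depend on $K$ and $\sigma_+$.

Following Lo (1984), condition on $\sigma\le\sigma_+$ and on the partition $\{B_j\}$ of the uncensored subjects by the atom that generated them. Write $\nu=\sum_jw_j\delta_{u_j}+\nu'$, where $\nu'$ collects the unused atoms. For our choice of $\pi$, the weight in (A.5) is $aw_0^{a-1}$. Hence the conditional posterior has density proportional to
$$\prod_j\Big\{w_j^{|B_j|-1}\prod_{i\in B_j}\phi_\sigma(X_i-u_j)\Big\}\,\Lambda(\nu),\qquad\Lambda(\nu)=I(|\nu|<1)\prod_{\Delta_i=0}S_\theta(X_i).$$
The dominating measure is $\prod_jdw_j\,\alpha(du_j)$ times the prior law of $\nu$, taken as a law for $\nu'$.

*Unused atoms.* The function $\Lambda$ is decreasing in $\nu$. Thus (A.5) with $k=1$ shows that the conditional mean of $\nu'(R,\infty)$ is at most $\alpha(R,\infty)$.

*The weight of a used atom.* Fix a block $B$ with size $m$, sample mean $\bar x$, weight $w$ and location $u$. Condition on all the other atoms, and let $1-\bar w$ be their total mass. For censored subjects put
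$$\Phi_i=\Phi\{(X_i-u)/\sigma\},\qquad\phi_i=\phi\{(X_i-u)/\sigma\},\qquad S_i=S_\theta(X_i).$$
Then $S_i=s_i-w\Phi_i$, where $s_i\in[\bar w,1]$ does not depend on $(w,u)$, and $0<w<\bar w$. Unmarked sums and products below run over censored subjects.

By (B.1) and (B.2),
$$\sum\phi_i\le\sum_{l\ge0}\phi(l)\,N\{u-(l+1)\sigma\}\le C\{1+n\bar G(u)\}\le C\Big(1+\sum\Phi_i\Big).\tag{B.3}$$
Given $u$, the density of $w$ is $w^{m-1}\prod S_i/Z(u)$, where $Z(u)$ is the normalizing constant. Since $\int_0^{\bar w}\partial_w(w^m\prod S_i)\,dw\ge0$,
$$E\Big[\sum w\Phi_i/S_i\ \Big|\ u\Big]\le m.\tag{B.4}$$
Using $S_i\le1$, $w\le1$ and the last inequality in (B.3), we obtain
$$E[w\mid u]\le\frac{2m}{1+\sum\Phi_i}\le\frac{Cm}{n\bar G(u)}.\tag{B.5}$$

*The location of a used atom.* Differentiation gives $Z'(u)/Z(u)=\sigma^{-1}E[\sum w\phi_i/S_i\mid u]$.

If $\sum\Phi_i\le1/2$, then $S_i\ge w(1-\Phi_i)\ge w/2$, and (B.3) gives $\sum w\phi_i/S_i\le C$. Otherwise, observe that $\phi_i/\Phi_i$ decreases with $X_i$, while $1/S_i$ increases with $X_i$. Chebyshev's sum inequality with weights $\Phi_i$, followed by (B.3), gives
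$$\sum\frac{\phi_i}{S_i}\le\frac{\sum\phi_i}{\sum\Phi_i}\,\sum\frac{\Phi_i}{S_i}\le C\sum\frac{\Phi_i}{S_i}.$$
With (B.4), both cases yield $Z'/Z\le Cm/\sigma$.

The marginal law of $u$ is therefore a nonincreasing function times the normal law proportional to $\exp\{-m(u-\bar x-C\sigma)^2/(2\sigma^2)\}\,\alpha(du)$. This normal law has mean at most $\max(m_0,\bar x+C\sigma)$ and variance at most $\sigma_+^2$. It follows that $u$ is stochastically smaller than $\bar x_++V$, where $V=C+\sigma_+|N(0,1)|$.

*Summation over blocks.* For $R\ge1$ let $\Psi_R(u)=\int_{R-1}^\infty(u-t)_+\,dt/\bar G(t)$. This function is convex and nondecreasing, and (B.1) gives
$$c\,I(u>R)/\bar G(u)\le\Psi_R(u)\le C\,I(u>R-1)/\bar G(u).$$
By (B.5), the stochastic bound and Jensen's inequality,
$$E[w\,I(u>R)]\le\frac{Cm}n\,E_V\Psi_R(\bar x_++V)\le\frac Cn\sum_{i\in B}E_V\Psi_R\{(X_i)_++V\}.$$
Summing over blocks removes the dependence on the partition. On the event (B.2), the posterior mean of $\nu(R,\infty)I(\sigma\le\sigma_+)$ is thus at most
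$$\alpha(R,\infty)+\frac Cn\sum_{i=1}^n\Delta_i\,E_V\Psi_R\{(X_i)_++V\}.$$
By (B.1), the expectation of the second term is at most
$$C\int f_{\theta_*}(x)\,E_V\big[e^{CV}I(x_++V>R-1)\big]\,dx.$$
This does not depend on $n$, and it tends to zero as $R\to\infty$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1(i).** First let $\pi(p)=ap^{a-1}$. Lemma A.2(a) applies for every $\tau$. Hence, for some $\sigma_+$, the posterior concentrates on $\{\sigma\le\sigma_+\}$, and $F_\theta$ converges to $F_*$ uniformly on each half-line $(-\infty,2R]$. On $\{\sigma\le\sigma_+\}$,
$$p-F_\theta(2R)\le\nu(R,\infty)+\Phi(-R/\sigma_+).$$
Lemma B.1 now gives consistency.

For a general $\pi$, Lemma A.2(a) confines the posterior to $\{p\ge c\}$. The ratio $\pi(p)/(ap^{a-1})$ is bounded above there, and it is bounded below near $p_*$. Consistency therefore transfers from the special prior. ∎

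## C Proof of Theorem 1(ii) and (iii)

Let $\nu_1$ have finitely many atoms $\mu_1,\dots,\mu_J$ and mass $p_1\in(0,1)$. Let $\sigma_1>\sigma_*$ lie in the interval of (A2). Choose the unit of log time so that $\sigma_1=1$, and put $v=1-\sigma_*^2$. The rescaling preserves (A1)–(A3) and lightness. The condition $r=0$ becomes $\bar G(x+t_0)/\bar G(x)\to0$ for some $t_0>0$.

The mixing density $h_1=\nu_1*\phi_{\sqrt v}$ defines a truth with density $f_1=\phi*\nu_1$ and distribution function $F_1$. Fix $w\in(0,1-p_1)$. For large $\mu$ define a *decoy* by
$$b(x)=w\phi(x-\mu),\qquad f_2=f_1+b,\qquad p_2=p_1+w,$$
with distribution function $F_2$ and observation law $P_2$. We shall show that the posterior finds the extra mass $w$ under the decoy, and that a truth close to $h_1$ imitates the decoy.

Put
$$\mathcal I(x)=b(x)^2\bar G(x)/f_2(x),\qquad M(x)=\mathcal I(x)\,e^{-v(\mu-x)^2/4}.$$
The function $M$ is upper semicontinuous and vanishes at $-\infty$, so it attains its maximum over $x\le\mu$ at some $\xi$. Let $y=\mu-\xi$ and $\ell(\mu)=-\log M(\xi)$. From $\mathcal I\le b$ and $M(\xi)\ge M(\tau)$ we get
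$$y^2/2\le\ell(\mu)\le\{1+v/4+o(1)\}\mu^2.\tag{C.1}$$
In particular, $y\le2\mu$ and $|\xi|\le\mu$ for large $\mu$.

**Lemma C.1.** *If $r=0$, there is a sequence of pairs $(\mu,n)$ tending to infinity along which*
$$y\to\infty,\qquad c\,y\mu\le\log n\le C\mu^2,\qquad e^{vy^2/8}\le\frac{n\,\mathcal I(\xi)}{\log n}\le e^{vy^2/6}.\tag{C.2}$$
*If the censoring is light, (C.2) holds along all $n$ with $\mu^2=\log n/(1+v/7)$, and $y\sim\mu$.*

**Proof of Lemma C.1.** Suppose that $r=0$ and that $y$ stays bounded along some sequence. Then $\xi\to\infty$ and $f_2\le2b$ near $\xi$. Hence $M(\xi-t_0)/M(\xi)\ge c\,\bar G(\xi-t_0)/\bar G(\xi)\to\infty$, which contradicts the choice of $\xi$. So $y\to\infty$.

Replacing $\mu$ by $\mu-1$ multiplies $b(\xi)$ by $e^{y-1/2}$, and so multiplies $M(\xi)$ by at least that factor. Thus $\ell(\mu)-\ell(\mu-1)\ge y/2$. By (C.1), $\ell(\mu)/\mu^3$ is positive and tends to zero. It is therefore at most $\ell(\mu-1)/(\mu-1)^3$ for infinitely many integers $\mu$. For these, $\ell(\mu)-\ell(\mu-1)\le3\ell(\mu)/\mu$, and so $y\mu\le6\ell(\mu)$.

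Let $n\ge3$ be the least integer with $n/\log n\ge e^{vy^2/8}/\mathcal I(\xi)$. The logarithm of the right side is $\ell-vy^2/8\in[3\ell/4,\ell]$. This gives (C.2).

For light censoring, the bound $-\log\bar G(\xi)\le\ell\le C\mu^2$ gives $\xi_+=o(\mu)$. The bound $\mathcal I\le b^2/f_1$ gives
$$\ell\ge(1+v/4)(\mu-\xi)^2-\xi^2/2-C\mu .$$
Comparison with (C.1) shows that $\xi=o(\mu)$ and $\ell\sim(1+v/4)\mu^2$. Hence $y\sim\mu$ and $-\log\mathcal I(\xi)\sim\mu^2$, and (C.2) follows. ∎

In the rest of this appendix, limits are taken along a sequence given by Lemma C.1. For each fixed $L$, and all $x\in[\xi-L,\xi]$,
$$e^{-Cy}b(\xi)\le b(x)\le b(\xi),\qquad f_2(x)\le e^{Cy}f_2(\xi).\tag{C.3}$$
The bounds on $b$ are immediate. If $\xi\le3\mu/4$, the bound on $f_2$ follows from $|(\log f_1)'(x)|\le|x|+C\le Cy$. Otherwise, $f_1\le b$ on the interval.

**Lemma C.2.** *Let*
$$h_3(u)=h_1(u)+w\,\phi_{\sqrt v}(u-\mu)\,I(u\le\mu-vy/4),$$
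*and let $P_3$ be the law of an observation under $h_3$. Then $h_3\to h_1$ in $L^1(1+u_-^2)$. For light censoring, the convergence also holds in $L^1(e^{C|u|})$ for every $C$. Moreover, $n\chi^2(P_3,P_2)=o(\log n)$.*

**Proof of Lemma C.2.** The added mass is $w\Phi(-\sqrt v\,y/4)\to0$, and $\int u_-^2\phi_{\sqrt v}(u-\mu)\,du\to0$. When $y\sim\mu$, the Cauchy–Schwarz inequality bounds the exponentially weighted norm by $e^{C\mu-c\mu^2}$.

Let $f_3=\phi_{\sigma_*}*h_3$ and $t=\mu-x$. Then $f_2-f_3=b\rho$, where $\rho(x)$ is the probability that a $N\{\mu-vt,\,v(1-v)\}$ variable exceeds $\mu-vy/4$. Hence
$$\rho(x)^2\le\exp\{-v(t-y/4)_+^2\}\le\exp\{vy^2/16-vt_+^2/2\}.$$
Also $\int_\mu^\infty\mathcal I\le\bar G(\mu)\le CM(\mu)\le CM(\xi)$. The uncensored observations therefore contribute
$$\int\mathcal I\rho^2\le Ce^{vy^2/16}M(\xi)=Ce^{-3vy^2/16}\,\mathcal I(\xi)$$
to the divergence $\chi^2(P_3,P_2)$.

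For the censored observations, use $1-F_2\ge1-p_2$ and $(\int_{-\infty}^xb\rho)^2\le\int_{-\infty}^x(b\rho)^2/f_2$. Integration with respect to $G$ bounds their contribution by $C\int\mathcal I\rho^2$. By (C.2), $n\chi^2\le Ce^{-vy^2/48}\log n$. ∎

The next lemma shows that the prior makes a smaller bandwidth more costly than any power of the accuracy. The use of Hankel determinants to detect a normal component is due to Lindsay (1989).

**Lemma C.3.** *For every $K$ there are $\kappa>0$ and $C$ with the following property. For all small $\epsilon$, all $u_0\in\mathbb R$ and all fixed $\sigma$ with $\sigma^2\le1-\epsilon^\kappa$, if $p\sim\pi$ and $H\sim DP(\alpha+\delta_{u_0})$ are independent, then*
$$P\{d(F_\theta,F_1)\le\epsilon\}\le C\epsilon^K.$$

**Proof of Lemma C.3.** For a vector $\psi$ of $k$ bounded functions, put $\mathcal J(\nu)=\int|\det\{\psi_i(u_j)\}|\,d\nu^{\otimes k}$. Apply (A.5) with $a'=a+1$. The determinant is the Jacobian of the map $(w_1,\dots,w_k)\mapsto\nu\psi$, and the weight in (A.5) is at most $\|\pi\|_\infty$. Hence, for every cube $Q\subset\mathbb R^k$,
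$$E\big[\mathcal J(\nu)\,I(\nu\psi\in Q)\big]\le\|\pi\|_\infty(a+1)^k\operatorname{Vol}(Q).\tag{C.4}$$
Fix $k\ge2K+1$ and let $\kappa=1/(2k^2)$.

*Small $\sigma$.* Let $L_i=(\tau-i,\tau-i+1]$ and $\psi_i(u)=\int_{L_i}\phi_\sigma(x-u)\,dx$ for $1\le i\le k$. On the event in question, $\nu\psi$ lies in a fixed cube of side $4\epsilon$. There is a $\sigma_->0$ such that, for $\sigma\le\sigma_-$ and small $\epsilon$, this event also forces $\nu$ to give mass at least $c$ to the middle half of each $L_i$. We may choose $\sigma_-$ so that the determinant is at least $1/2$ when each $u_j$ lies in the middle half of $L_j$. Then $\mathcal J\ge c$, and (C.4) bounds the probability by $C\epsilon^k$.

*The case $\sigma>\sigma_-$.* Now $f_\theta'$ is uniformly bounded, so on the event we have $|f_\theta-f_1|\le C\sqrt\epsilon$ on $(-\infty,\tau]$. Let $\delta=1-\sigma^2$ and $\nu^\circ=\nu_1*N(0,\delta)$, so that $f_1=\phi_\sigma*\nu^\circ$. Put
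$$\psi_i(u)=\phi_\sigma(\tau-u)e^{-iu}=e^{-i\tau+i^2\sigma^2/2}\,\phi_\sigma(\tau-i\sigma^2-u).$$
Then $|\nu\psi_i-\nu^\circ\psi_i|\le C\sqrt\epsilon$ for $0\le i\le2k-2$.

Write $\mathcal D=\prod_{i<j}|e^{-u_i}-e^{-u_j}|$. By Heine's identity,
$$\mathcal V(\nu):=\det(\nu\psi_{i+j})_{0\le i,j<k}=\frac1{k!}\int\mathcal D^2\prod_j\psi_0(u_j)\,d\nu^{\otimes k}.$$
Restricting the integral to $u_j\in\mu_1+\sqrt\delta\,[2j,2j+1]$ gives $\mathcal V(\nu^\circ)\ge c\,\delta^{k(k-1)/2}\ge c\,\epsilon^{1/4}$. Hence $\mathcal V(\nu)\ge c\,\epsilon^{1/4}$ on the event.

For $\psi=(\psi_0,\dots,\psi_{k-1})$, the integrand of $\mathcal J$ is $\mathcal D\prod_j\psi_0(u_j)$. The function $\mathcal D^3\prod_j\psi_0(u_j)$ is uniformly bounded, so the Cauchy–Schwarz inequality gives $\mathcal V^2\le C\mathcal J$. Thus $\mathcal J\ge c\sqrt\epsilon$ on the event, and (C.4) bounds its probability by $C\epsilon^{(k-1)/2}$. ∎

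**Lemma C.4.** *Fix $\varepsilon,\kappa>0$, and put $\delta=n^{-\kappa}$ and $s=1-\delta$. Eventually, every $f=\phi_{\sqrt s}*\nu$ with $|\nu|\le p_2-\varepsilon$ satisfies*
$$\int(\sqrt f-\sqrt{f_2})^2\,\bar G\,dx\ge e^{-vy^2/10}\,\mathcal I(\xi).$$

**Proof of Lemma C.4.** Suppose that the inequality fails along a subsequence. By (C.2), $\delta\le e^{-cy\mu}$. Since $y\le2\mu$, we can fix an integer $m$ such that eventually
$$\delta^m\,e^{2\mu+(y+1)^2/2}\le e^{-y^2}.\tag{C.5}$$
Let $L=2mJ+3$. We have
$$|f-f_2|\le(\sqrt f-\sqrt{f_2})^2+2\sqrt{f_2}\,|\sqrt f-\sqrt{f_2}|.$$
The monotonicity of $\bar G$, the Cauchy–Schwarz inequality and (C.3) then give
$$\int_{\xi-L}^\xi|f-f_2|\le e^{-vy^2/20+Cy}\,b(\xi).$$
By averaging, there is an $x'\in[\xi-1,\xi]$ such that $|f-f_2|(x'-sl)\le e^{-vy^2/20+Cy}\,b(x')$ for all integers $0\le l<L$. Put $y'=\mu-x'$.

Write $f_2=\phi_{\sqrt s}*\nu_2$, where $\nu_2=(\nu_1+w\delta_\mu)*N(0,\delta)$. Define $\tilde\nu(du)=\phi_{\sqrt s}(x'-u)\,\nu(du)/b(x')$, and define $\tilde\nu_2$ in the same way. With $\zeta=e^{\mu-u}$,
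$$\phi_{\sqrt s}(x'-sl-u)=\phi_{\sqrt s}(x'-u)\,\zeta^l\,e^{-ly'-sl^2/2}.$$
Consequently,
$$\Big|\int\zeta^l\,d(\tilde\nu-\tilde\nu_2)\Big|\le e^{-cy^2},\qquad0\le l<L.\tag{C.6}$$

Let $\Psi(u)=\prod_{j=1}^J(1-e^{\mu_j-u})^{2m}$. This is a nonnegative polynomial in $\zeta$ of degree $L-3$, with bounded coefficients. It has a zero of order $2m$ at each $\mu_j$. By (C.5), the part of $\tilde\nu_2$ that comes from $\nu_1$ contributes at most $Ce^{-y^2}$ to $\int\Psi(1+\zeta^2)\,d\tilde\nu_2$. The remaining part of $\tilde\nu_2$ is exactly the probability law $N(\mu-\delta y',\delta s)$. Together with (C.6), this gives
$$\int\Psi\,d\tilde\nu\to1,\qquad\int\Psi\,(\zeta-1)^2\,d\tilde\nu\le Ce^{-cy^2}.$$
By Chebyshev's inequality, the integral of $\Psi$ with respect to $\tilde\nu$ over $\{|u-\mu|\le y^{-2}\}$ tends to one. On this set, $\Psi\to1$ and $\phi_{\sqrt s}(x'-u)/b(x')\to1/w$ uniformly. Hence $\liminf\nu[\mu-1,\mu+1]\ge w$.

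The supposed failure of the inequality also implies that $f\to f_1$ in $L^1(-\infty,\tau]$. Any vague limit $\nu_\infty$ of $\nu$ therefore satisfies $\phi*\nu_\infty=f_1$ on that half-line, and by analyticity on the whole line. So $|\nu_\infty|=p_1$, and $\liminf\nu(-\infty,\mu-1)\ge p_1$. We conclude that $\liminf|\nu|\ge p_2$, a contradiction. ∎

The decoy pays a prior cost $A_\mu=\exp\{-(\mu-m_0)^2/(2s_0^2)\}$ for its distant atom. This can be smaller than every power of $1/n$, so we show that its competitors pay the same cost. Let $\lambda=(\mu-m_0)/s_0^2$, so that $\int e^{\lambda(u-\mu)}\,d\alpha=aA_\mu$.

**Lemma C.5.** *Given $\sigma_+$, there are events $D_2$ with $P_2^n(D_2^c)\le1/n$ such that, for all $\theta$ with $\sigma\le\sigma_+$,*
$$P_\theta^n(D_2)^{1/2}\le\frac{n^C}\sigma\int e^{\lambda(u-\mu)}\,dH(u).$$

**Proof of Lemma C.5.** Let $q_\theta=\int_{\xi-1}^\xi f_\theta\bar G$, and let $q$ be its value at the decoy. Let $D_2$ be the event that at least $nq/2$ uncensored observations fall in $[\xi-1,\xi]$. By (C.3), $q\ge e^{-Cy}\mathcal I(\xi)$, so $nq/\log n\to\infty$. Chernoff's bound gives $P_2^n(D_2^c)\le e^{-nq/8}\le1/n$.

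Let $k=\lceil\lambda\rceil$. Since $\mu\le C\log n$, eventually $2k\le nq/4$. Markov's inequality for the factorial moment of order $2k$ gives
$$P^n_\theta(D_2)^{1/2}\le\min\{1,(4q_\theta/q)^k\}\le\min\Big\{1,\Big(\int g\,dH\Big)^k\Big\},$$
where $g(u)=4\sup_{\xi-1\le x\le\xi}\phi_\sigma(x-u)/b(\xi-1)$.

Everywhere, $g\le e^{Cy^2}/\sigma$. For a sufficiently large constant $C_1$ and $x_0=\xi-C_1y$, we also have $g(u)\le e^{u-x_0}/2$ for $u\le x_0$, uniformly in $\sigma\le\sigma_+$. Split the integral at $x_0$, and use $\min\{1,(s+t)^k\}\le2s+(2t)^k$ together with Jensen's inequality. This yields
$$P^n_\theta(D_2)^{1/2}\le\frac{2e^{Cy^2}}\sigma H(x_0,\infty)+\int_{u\le x_0}e^{k(u-x_0)}dH\le\frac{Ce^{Cy^2}}{\sigma}\int e^{\lambda(u-x_0)}dH.$$
Finally, $y^2+\lambda(\mu-x_0)\le Cy\mu\le C\log n$. ∎

**Proposition C.6.** *For every $\varepsilon>0$, $E_3\,\Pi(p\le p_2-\varepsilon\mid O_n)\to0$. The same holds if $\Pi$ is conditioned on any set that contains $\{\sigma\ge1,\ \operatorname{Var}(H)\le w\mu^2/p_2+C_2\}$, for a suitable constant $C_2$.*

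**Proof of Proposition C.6.** We first work under $P_2^n$, with likelihood ratios relative to that law.

*Denominator.* Apply Lemma A.1 with $t=1/n$, the normalized weights of the decoy, and $J+1$ intervals of length $1/n$ centered at its atoms. Require also that $|p-p_2|\le1/n$ and $1/n\le\sigma-1\le2/n$. The resulting set $B$ has $\Pi(B)\ge n^{-C}A_\mu$, and it lies in the set displayed in the proposition. By (A.3), $P_2\le(1+C/n)P_\theta$ on $B$. Thus, almost surely,
$$\int_BR_n\,d\Pi\ge n^{-C}A_\mu.\tag{C.7}$$

*Events.* Let $D_1=\{d(\hat F_n,F_2)\le n^{-1/4}\}$ and $\mathcal N=\{\theta:d(F_\theta,F_2)\le2n^{-1/4}\}$. Since $d(F_2,F_1)\le\Phi(\tau-\mu)$ and $\log n\le C\mu^2$, there is a $c_1\in(0,1)$ such that $d(F_\theta,F_1)\le n^{-c_1}$ on $\mathcal N$. In particular, $\sigma\le\sigma_+$ on $\mathcal N$. Take $D_2$ from Lemma C.5.

Fix a large $K$, take $\kappa$ from Lemma C.3, and put $s=1-n^{-c_1\kappa}$. The observation laws of the densities $\phi_{\sqrt s}*\nu$ with $|\nu|\le p_2-\varepsilon$ form a convex set. This set contains $P_\theta$ whenever $\sigma^2\ge s$ and $p\le p_2-\varepsilon$. By Lemma C.4 and (C.2), its squared Hellinger distance from $P_2$ is at least $e^{vy^2/40}(\log n)/n$. Hence there is a possibly randomized event $D_3$ with $P_2^n(D_3^c)\le1/n$ and $P_\theta^n(D_3)\le n^{-2K}$ for all such $\theta$.

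Let $D=D_1\cap D_2\cap D_3$. Then $P_2^n(D^c)=O(1/n)$.

*Numerator.* We bound $\int_{\{p\le p_2-\varepsilon\}}P_\theta^n(D)\,d\Pi$ in three parts.

1. Outside $\mathcal N$, (A.2) gives the bound $2e^{-c\sqrt n}$. This is at most $n^{-K}A_\mu$, because $\mu\le C\log n$.

2. On $\mathcal N\cap\{\sigma^2<s\}$, use Lemma C.5 and (A.4) with $k=1$. The factor $dH(u)$ becomes $\alpha(du)/a$, and the law of $H$ becomes $DP(\alpha+\delta_u)$. Lemma C.3 and $E\sigma^{-1}<\infty$ then give the bound $O(n^{C-c_1K}A_\mu)$.

3. On $\mathcal N\cap\{\sigma^2\ge s\}$, use $P_\theta^n(D)\le P_\theta^n(D_2)^{1/2}P_\theta^n(D_3)^{1/2}$. Lemma C.5 gives the bound $O(n^{C-K}A_\mu)$.

The exponents $C$ and $c_1$ do not depend on $K$. Taking $K$ large and using (A.1) and (C.7), we obtain
$$E_2\,\Pi(p\le p_2-\varepsilon\mid O_n)=O(1/n).$$
The same bounds apply to a prior conditioned on a set that contains $B$.

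Finally, by the Cauchy–Schwarz inequality and Lemma C.2, the expectation under $P_3^n$ is at most $Cn^{-1/2}(1+\chi^2)^{n/2}=n^{-1/2+o(1)}$. ∎

**Proof of Theorem 1(ii) and (iii).** Return to the original time scale, and let $\mathcal H$ be the space in the statement. Define
$$U_j=\bigcup_{n\ge j}\big\{h\in\mathcal H:\ E_h\,\Pi(1-p<1/j\mid O_n)>1-1/j\big\}.$$
For fixed $n$, the law of $O_n$ is continuous in $h$ in total variation. So $U_j$ is open.

The functions $h_1=\nu_1*\phi_{\sqrt v}$, with $\nu_1$ finitely supported and $v$ small, are dense in $\mathcal H$. To see this, approximate $h$ by a continuous function with compact support, mollify it, and take a Riemann sum.

Given $h_1$, choose $w$ and $\varepsilon$ with $p_1+w-\varepsilon>1-1/j$. By Lemma C.2 and Proposition C.6, $h_3\to h_1$ and eventually $h_3\in U_j$. So $U_j$ is dense. The posterior erases the cure fraction at every point of $\bigcap_jU_j$. ∎

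## D Proof of Theorem 2

**Lemma D.1.** *Suppose that parameters $\theta_n$ satisfy $d(F_{\theta_n},F_*)\le\epsilon_n\to0$ and $\operatorname{Var}(H_n)\le k_n\sigma_n^2$, where $k_n+1=o\{\log(1/\epsilon_n)\}$. Then $\sup_x|F_{\theta_n}(x)-F_*(x)|\to0$.*

**Proof of Lemma D.1.** Eventually $\sigma_n\le\sigma_+$. The probability distribution $F_{\theta_n}/p_n$ has variance $s_n^2\le(k_n+1)\sigma_n^2$. It gives mass at least $c$ to each of $(\tau-3,\tau-2]$ and $(\tau-1,\tau]$. Hence $s_n\ge c$, and its mean lies within $Cs_n$ of $\tau$.

The function $g=F_{\theta_n}-F_*$ is entire. From $|\Phi(x+it)|\le2e^{t^2}$ we get $|g(z)|\le4\exp\{C(\operatorname{Im}z)^2/\sigma_n^2\}$.

Consider the disc $|z-\tau|<2t$, slit along $(\tau-2t,\tau]$. By scale invariance, the harmonic measure of the slit at the point $\tau+t$ is a constant $\omega_0>0$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
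$$|g(\tau+t)|\le4\,\epsilon_n^{\omega_0}\exp(Ct^2/\sigma_n^2).$$
With $t_n=c\,\sigma_n\sqrt{\log(1/\epsilon_n)}$ and $c$ small, it follows that $g\to0$ uniformly on $(-\infty,\tau+t_n]$.

We have $t_n/s_n\to\infty$, and therefore $t_n\to\infty$. Chebyshev's inequality gives $p_n-F_{\theta_n}(\tau+t_n)\to0$, and clearly $p_*-F_*(\tau+t_n)\to0$. Monotonicity extends the convergence to the whole line. ∎

**Proof of Theorem 2.** Part (i) follows from Lemma A.2(b) and Lemma D.1 with $\epsilon_n=n^{-1/20}$.

For (iii), Schwartz's theorem with the tests from (A.2) shows that the posterior concentrates on every $d$-neighborhood of $F_*$. Lemma D.1 with $k_n=k_0$ then gives consistency.

For (ii), choose $\kappa_0\in(0,1)$ such that $k_n\ge\kappa_0\log n$ for infinitely many $n$. Work in the open subset of $\mathcal H(e^{|u|})$ on which $1/4<\int h<1/2$, and put $w=\kappa_0/8$. For light censoring, Lemma C.1 allows every large $n$ and gives $\mu^2\le\log n$. Along the chosen values of $n$, eventually
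$$w\mu^2/p_2+C_2\le(\kappa_0/2)\log n+C_2\le k_n .$$
The ratio $\operatorname{Var}(H)/\sigma^2$ is unaffected by the rescaling in Appendix C. So Proposition C.6 applies to $\Pi_n$, and we use it with $\varepsilon=w/4$. As before, the sets
$$\bigcup_{n\ge j}\Big\{h:\ E_h\,\Pi_n\Big(p>\int h+\frac w2\ \Big|\ O_n\Big)>1-\frac1j\Big\}$$
are open and dense in this subset. Their intersection is nonempty by Baire's theorem, and the posterior of $p$ is inconsistent at each of its points. ∎

## E Proof of Theorem 3

Use the decoy $f_2$ in the control arm and $\varrho f_2(\cdot-\beta_*)$ in the treatment arm. The control sample and the prior of $(p^{(0)},\sigma,H)$ are exactly as in Appendix C. We compute $D_1,D_2,D_3$ from that sample, so the three bounds on the numerator are unchanged. Three modifications remain.

First, intersect $B$ with the set on which $\beta$ and $\gamma_1$ lie within $1/n$ of their decoy values. This multiplies its prior mass by at least $cn^{-2}$. By (A.3), the domination holds in both arms, so (C.7) remains true.

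Second, $\varrho<1$ and $\bar G(x+\beta_*)\le\bar G(x)$. The chi-square bound of Lemma C.2 therefore also holds in the treatment arm.

Third, add to $D_1$ and to $\mathcal N$ the corresponding conditions for the treatment arm. On the new set $\mathcal N$, the ratio $p^{(1)}/p^{(0)}$ tends to $\varrho$ uniformly. Indeed, $p^{(0)}\ge c$ there, so $(p^{(1)}/p^{(0)},\beta)$ is bounded. Any limit point $(\varrho',\beta')$ satisfies $\varrho'F_1(x-\beta')=\varrho F_1(x-\beta_*)$ for all sufficiently negative $x$. By analyticity this holds for all $x$, and letting $x\to\infty$ gives $\varrho'=\varrho$.

The proof of Proposition C.6 now shows that, under $h_3$, the posterior probability of
$$\big\{p^{(0)}>p_2-\varepsilon,\ \ |p^{(1)}/p^{(0)}-\varrho|<\varepsilon\big\}$$
tends to one in mean. The category argument of Appendix C gives, for generic $h$, a subsequence along which the posterior of $(p^{(0)},p^{(1)})$ concentrates at $(1,\varrho)$. Along this subsequence, $\gamma_0\to\infty$ and $\gamma_1=\operatorname{logit}p^{(1)}-\operatorname{logit}p^{(0)}\to-\infty$ in posterior probability. ∎
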